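# A Sharp Pinching Theorem for the Local Convexification of Constrained Nonconvex Programs

Claude

*Autonomous unpublished manuscript*

Programs with a piecewise $C^2$, lower-$C^2$ objective and $C^2$ inequality constraints are studied near a KKT point that satisfies the Mangasarian–Fromovitz condition. Let $r$ be the dimension of the $\mathcal V$-space of the exact penalty function. If the Hessians of the Lagrangian are positive definite for all multipliers, and each is at least $r/(r+1)$ times any other, then a quadratic change of variables makes the objective and the active constraints locally strongly convex. For every $r\ge1$, no smaller constant depending only on $r$ suffices. The best constant is $1-1/r$ for a $C^2$ objective, and $1-\Theta(r^{-1/2})$ for unconstrained problems whose subdifferential is symmetric about the origin. A sharp bound on the local convexification parameter in the new variables follows, independent of the penalty parameter.

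## 1. Introduction

Let $\bar x$ be a KKT point of the program

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in J,\tag{1}$$

in which $f$ is piecewise $C^2$ and lower-$C^2$, the set $J$ is finite, and the $g_j$ are $C^2$. Its exact penalty function is

$$F(x,\rho)=f(x)+\rho\max\Big\{0,\ \max_{j\in J}g_j(x)\Big\}.\tag{2}$$

For convex data, (1) is solved in [1] through the $\mathcal{VU}$-decomposition [2] of $F$. Lu, Wang, Pang, and Li [3] drop convexity. Their subroutine, taken from [4], builds cutting planes for $F(\cdot,\rho)+\frac\eta2\|\cdot-x\|^2$. For this function to be convex, the convexification parameter $\eta$ must offset the most concave piece of $F$, and it may have to grow with $\rho$.

The curvature of a single piece is not intrinsic, however. Bending the coordinates along $\mathcal V$ moves curvature from one piece to another, while it preserves the Lagrangian Hessians $M(\lambda)$, one for each multiplier $\lambda$. We ask how evenly the curvature can be shared out in this way. *How convex must the Lagrangians be for the nonconvex program of [3] to be, locally, the convex program of [1] in other variables? More generally, how small can $\eta$ be made?*

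Convexification by a change of variables is a classical subject [5, 6], and recent algorithms for constrained problems assume that such a change exists [7]. The closest existence results are the normal forms at nondegenerate critical points [8, 9], which require independent gradients and hence a unique multiplier. For one smooth function, Boumal, Criscitiello, and Rebjock [10] obtain geodesic convexity from a global Polyak–Łojasiewicz inequality. Mascarenhas [11] uses changes of variables to study second-order conditions in degenerate programs. We know of no earlier pinching threshold for convexification when the multiplier is not unique.

We show that there is such a threshold and that it depends only on $r=\dim\mathcal V$. Under the Mangasarian–Fromovitz condition, the inequalities

$$M(\lambda)\succ0,\qquad M(\lambda)\succeq\frac{r}{r+1}\,M(\lambda')\qquad\text{for all multipliers }\lambda,\lambda'\tag{3}$$

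give a local convexification by a quadratic map. Strict complementarity is not needed, and the numbers of variables, pieces, and constraints are arbitrary. For any smaller constant there is a finite maximum of quadratics that no $C^2$ change of variables makes even quasiconvex near its minimizer. The change of variables is built from data at $\bar x$, so the results are structural, and we make no convergence claim for an algorithm.

The underlying matrix problem is related to the relaxation of Ben-Tal and Nemirovski [12]. Fritz, Netzer, and Thom [13] show that this relaxation is exact only for simplices, and they give general error factors that depend on the dimension of the polytope. Our factor depends instead on the number of equations that define the multiplier polytope. When that polytope is a product of simplices, the constant corresponds to the standard fact that $r+1$ quantum measurements become compatible at visibility $1/(r+1)$ [14]. Our extremal example adapts the unbiased bases of Marciniak et al. [15]. For general polytopes we use John's theorem [16], with a separate argument for equality in (3). The symmetric case borrows the Kadets–Snobar estimate [17] and Kashin's subspaces [18].

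Section 2 describes the effect of a change of variables and normalizes the active gradients. Section 3 proves the convexification theorems. Section 4 proves their sharpness and ends with an example in $R^3$.

## 2. The $\mathcal{VU}$-Structure under a Change of Variables

**2.1. Multipliers and Lagrangian Hessians.** The function $f$ is a continuous selection of finitely many $C^2$ structure functions $f_i$. Let $I(\bar x)$ be the set of *essentially active* indices, those for which $\bar x$ lies in the closure of the interior of $\{f=f_i\}$. Near $\bar x$, $f$ is a selection of these functions alone, and its Clarke subdifferential $\bar\partial f(\bar x)$ is the convex hull of their gradients [19, Chapter 4]. Put $J(\bar x)=\{j: g_j(\bar x)=0\}$.

Let $K$ be the disjoint union of $I(\bar x)$ and $J(\bar x)$. For $k\in K$, write $a_k$ and $H_k$ for the gradient and Hessian at $\bar x$ of the corresponding function. Set $d_k=1$ on $I(\bar x)$ and $d_k=0$ on $J(\bar x)$. The multipliers and Lagrangian Hessians are

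$$\Lambda=\Big\{\lambda\ge0:\ \sum_k\lambda_ka_k=0,\ \sum_k\lambda_kd_k=1\Big\},\qquad M(\lambda)=\sum_k\lambda_kH_k.\tag{4}$$

*Assumption 1.* The function $f$ is lower-$C^2$ near $\bar x$.

*Assumption 2.* The point $\bar x$ is feasible, $\Lambda\ne\emptyset$, and there is a vector $p$ with $\langle a_j,p\rangle<0$ for all $j\in J(\bar x)$.

Both terms of (2) are regular, so

$$\bar\partial F(\bar x,\rho)=\operatorname{conv}\{a_i\}_{i\in I(\bar x)}+\rho\operatorname{conv}\big(\{0\}\cup\{a_j\}_{j\in J(\bar x)}\big).$$

The subspace $\mathcal V$ parallel to this set is spanned by the differences $a_i-a_{i'}$ and the vectors $a_j$. Since $\Lambda\neq\emptyset$, it also contains each $a_i$. Hence

$$\mathcal V=\operatorname{lin}\{a_k:k\in K\},\qquad \mathcal U=\mathcal V^\perp.\tag{5}$$

With $\bar U$ an orthonormal basis matrix of $\mathcal U$, we call the matrices $\bar U^TM(\lambda)\bar U$ the $\mathcal U$-Hessians. The space of symmetric $m\times m$ matrices is denoted by $S^m$.

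*Definition 1.* Let $0\le\delta\le1$. A family of symmetric matrices is *$\delta$-pinched* if its members are positive definite and $M\succeq\delta M'$ for any two of them.

*Definition 2.* A *change of variables* is a local $C^2$ diffeomorphism $\Phi$ with $\Phi(0)=\bar x$. It is *normalized* if $D\Phi(0)=\mathrm{Id}$, and *quadratic* if it is normalized and polynomial of degree at most two.

A normalized $\Phi$ defines a linear map $B:R^n\to S^n$ by $B(a)=\nabla^2\langle a,\Phi\rangle(0)$. For every $C^2$ function $h$,

$$\nabla^2(h\circ\Phi)(0)=\nabla^2h(\bar x)+B(\nabla h(\bar x)).\tag{6}$$

Thus $H_k$ becomes $H_k+B(a_k)$, while $M(\lambda)$ is unchanged for $\lambda\in\Lambda$. Every linear $B$ arises from a quadratic change of variables, namely

$$\Phi(y)=\bar x+y+q(y),\qquad \langle a,q(y)\rangle=\tfrac12y^TB(a)y\quad\text{for all }a.\tag{7}$$

By (5), only the values of $B$ on $\mathcal V$ matter, so $q$ may be taken with values in $\mathcal V$.

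**Lemma 3.** *Let $\varphi$ be lower-$C^2$ near $0$ and a continuous selection of finitely many $C^2$ functions $\varphi_i$, all essentially active at $0$.*

*(i) If every $\nabla^2\varphi_i(0)$ is positive definite, then $\varphi$ is strongly convex near $0$.*

*(ii) If $\varphi$ is quasiconvex near $0$ and $\nabla\varphi_i(0)\ne0$, then $\nabla^2\varphi_i(0)$ is positive semidefinite on $\nabla\varphi_i(0)^\perp$.*

*Proof.* (i) Choose $\varepsilon>0$ and a ball on which all $\nabla^2\varphi_i\succeq\varepsilon\,\mathrm{Id}$ and on which $\varphi$ plus a quadratic is convex [20, Theorem 10.33]. Let $\psi$ and $\psi_i$ be the restrictions of $\varphi-\frac\varepsilon2\|\cdot\|^2$ and $\varphi_i-\frac\varepsilon2\|\cdot\|^2$ to a segment in this ball.

The right derivative $\psi'_+$ is a nondecreasing function plus a linear one. Hence it has a derivative $\psi''$ almost everywhere, and $\psi'_+(t_2)-\psi'_+(t_1)\ge\int_{t_1}^{t_2}\psi''$ for $t_1<t_2$. Apart from countably many points, every $t$ is an accumulation point of some set $\{\psi=\psi_i\}$. If $\psi''(t)$ exists at such a point, the second-order expansions of $\psi$ and $\psi_i$ at $t$ coincide. Thus $\psi''\ge0$ almost everywhere, and $\psi$ is convex.

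(ii) Take points $y^\nu\to0$ near each of which $\varphi=\varphi_i$. Quasiconvexity excludes strict local maxima along lines, so $\nabla^2\varphi_i(y^\nu)$ is positive semidefinite on $\nabla\varphi_i(y^\nu)^\perp$. These hyperplanes converge to $\nabla\varphi_i(0)^\perp$. $\square$

**2.2. A Normalization of the Active Gradients.** We use the following classical result.

**Lemma 4** (see [16]). *A convex body in $R^r$ contains a unique ellipsoid of largest volume. If this ellipsoid is the unit ball, there are finitely many unit vectors $y_j$ on the boundary of the body and weights $\omega_j>0$ such that $\sum_j\omega_jy_j=0$ and $\sum_j\omega_jy_jy_j^T=\mathrm{Id}$.*

**Lemma 5.** *Let $a_1,\dots,a_N$ span a space $W$ of dimension $r\ge1$, and let some combination of them with strictly positive coefficients vanish. Suppose that $\langle a_k,y_0\rangle<d_k$ for some $y_0$ and all $k$. Then there are $c\in W$, an inner product $[\cdot,\cdot]$ on $W$, and weights $\omega_k\ge0$ such that $w_k:=d_k-\langle a_k,c\rangle>0$ and the vectors $b_k:=a_k/w_k$ satisfy*

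$$[b_k,b_k]\le1,\qquad\sum_k\omega_k=r,\qquad\sum_k\omega_kb_k=0,\qquad\sum_k\omega_k[a,b_k]\,b_k=a\quad(a\in W).\tag{8}$$

*If all $d_k=1$ and $\operatorname{conv}\{a_k\}$ is symmetric about $0$, one can take $c=0$.*

*Proof.* The polyhedron $P=\{y\in W:\langle a_k,y\rangle\le d_k\text{ for all }k\}$ has the projection of $y_0$ in its interior. The positive relation forces any recession direction to be orthogonal to every $a_k$, so $P$ is bounded.

Write the largest ellipsoid in $P$ as $c+T\mathbb B$, where $\mathbb B$ is the unit ball of $W$ and $T$ is symmetric positive definite. If $a_k\ne0$, then $w_k>0$ because $c$ is interior. If $a_k=0$, then $w_k=d_k>0$. The polytope

$$T^{-1}(P-c)=\{y\in W:\langle Tb_k,y\rangle\le1\text{ for all }k\}$$

has $\mathbb B$ as its largest ellipsoid. Hence $\|Tb_k\|\le1$, and each unit vector on its boundary is one of the $Tb_k$. Put $[a,b]=\langle Ta,Tb\rangle$. Lemma 4 gives (8), the sum of the weights being found by taking traces. In the symmetric case $P=-P$, and uniqueness gives $c=0$. $\square$

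## 3. Pinching and Convexification Analysis

We first prove the matrix statement behind the main result. The size of the matrices is unrelated to the dimension of the vectors.

**Theorem 6.** *Let $(a_k,d_k,H_k)\in R^n\times R\times S^m$ be finitely many triples, and define $\Lambda$ and $M$ by (4). Suppose that the $a_k$ span a space of dimension at most $r$, that $\langle a_k,y_0\rangle<d_k$ for some $y_0$ and all $k$, and that $\{M(\lambda):\lambda\in\Lambda\}$ is $\frac r{r+1}$-pinched. Then there is a linear map $B:R^n\to S^m$ with*

$$H_k+B(a_k)\succ0\quad\text{for all }k.\tag{9}$$

*Proof.* Suppose that no such $B$ exists.

*Step 1 (separation).* This step is a standard theorem of the alternative. Consider the convex hull of the compact set

$$\{(a_k\otimes zz^T,\ z^TH_kz):\ \|z\|=1,\ k\text{ arbitrary}\}.$$

If it missed the ray $\{0\}\times(-\infty,0]$, strict separation would give a linear $B$ and $\tau\ge0$ with $\tau H_k+B(a_k)\succ0$ for all $k$. Increasing $\tau$ slightly and dividing by it would give (9).

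The hull therefore meets the ray. Absorbing the convex weights into the vectors, we obtain a list of triples, possibly with repetitions and relabelled $1,\dots,N$, and nonzero vectors $z_k$ such that

$$\sum_{k=1}^Na_k\otimes z_kz_k^T=0,\qquad\sum_{k=1}^Nz_k^TH_kz_k\le0.\tag{10}$$

The first relation implies

$$\sum_k(z_k^TQz_k)\,a_k=0\quad(Q\in S^m),\qquad\sum_kz_k^TB(a_k)z_k=0\quad(B\text{ linear}).\tag{11}$$

Each multiplier of the list gives a multiplier of the original system with the same matrix $M$. So we may work with the list from now on. Since $r/(r+1)$ increases with $r$, we may also assume that its vectors span a space $W$ of dimension exactly $r$.

If $r=0$, then $d_k>0$ and each $H_k/d_k$ is one of the matrices $M(\lambda)$. These are positive definite, contrary to (10). Hence $r\ge1$.

*Step 2 (redistribution).* By (11) with $Q=\mathrm{Id}$, Lemma 5 applies. Replace $(a_k,d_k,H_k,z_k)$ by $(a_k/w_k,\ d_k/w_k,\ H_k/w_k,\ \sqrt{w_k}\,z_k)$. This changes neither (10) nor the family $\{M(\lambda)\}$. Now (8) holds with $b_k=a_k$, and $d_k=1+\langle a_k,c\rangle$. Therefore

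$$\Lambda=\Big\{\lambda\ge0:\ \sum_k\lambda_ka_k=0,\ \sum_k\lambda_k=1\Big\}.\tag{12}$$

Define

$$\lambda^*_j=\frac{\omega_j}r,\qquad\lambda^k_j=\frac{\mathbf 1_{\{j=k\}}+\omega_j\big(1-[a_k,a_j]\big)}{r+1}.\tag{13}$$

By (8) and the Cauchy–Schwarz inequality, $\lambda^*$ and all $\lambda^k$ belong to $\Lambda$. Put

$$M^*=M(\lambda^*),\qquad R(\lambda)=(r+1)M(\lambda)-rM^*.$$

Pinching gives $R(\lambda)\succeq0$ on $\Lambda$. From (13),

$$R(\lambda^k)=H_k+B_0(a_k),\qquad\text{where }B_0(a)=-\sum_j\omega_j[a,a_j]H_j.\tag{14}$$

By (10) and (11), $\sum_kz_k^TR(\lambda^k)z_k\le0$. Consequently

$$R(\lambda^k)z_k=0\quad\text{for all }k.\tag{15}$$

For a pinching constant above $r/(r+1)$ this is already a contradiction. The remaining steps cover equality.

*Step 3 (every entry of a multiplier is small).* Put

$$D_j=M^*-R(\lambda^j)=(r+1)\big(M^*-M(\lambda^j)\big).$$

If $\lambda\in\Lambda$ and $R(\lambda)z=0$, then pinching gives

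$$r\,z^TM(\lambda^j)z\le(r+1)\,z^TM(\lambda)z=r\,z^TM^*z.$$

Hence

$$\text{each }D_j\text{ is positive semidefinite on }\ker R(\lambda),\text{ for every }\lambda\in\Lambda.\tag{16}$$

By (15), it follows that $z_k^TD_jz_k\ge0$ for all $j,k$. Also $D_kz_k=M^*z_k$.

For $\lambda\in\Lambda$, (12) and (14) give $\sum_j\lambda_jD_j=M^*-M(\lambda)$. Thus $R(\lambda)=M^*-(r+1)\sum_j\lambda_jD_j$, and

$$z_k^TR(\lambda)z_k+(r+1)\sum_{j\ne k}\lambda_j\,z_k^TD_jz_k=\big(1-(r+1)\lambda_k\big)\,z_k^TM^*z_k.\tag{17}$$

Every term on the left is nonnegative. So $\lambda_k\le1/(r+1)$, and in case of equality every term on the left vanishes.

*Step 4 (a vertex).* Let $\nu_k=(z_k^TM^*z_1)^2$. Then $\nu_1>0$. By (11) with $Q=M^*z_1z_1^TM^*$, a positive multiple of $\nu$ lies in $\Lambda$. Writing it as a convex combination of vertices, we find a vertex $\lambda$ of $\Lambda$ whose support $\Sigma$ contains $1$ and satisfies $\nu_j>0$ for all $j\in\Sigma$.

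A vertex of (12) has at most $r+1$ positive entries. They sum to one, and none exceeds $1/(r+1)$. Hence $|\Sigma|=r+1\ge2$ and $\lambda_k=1/(r+1)$ on $\Sigma$.

Take $j\in\Sigma\setminus\{1\}$. By (17), both $z_1$ and $z_j$ lie in $\ker R(\lambda)$, and $z_1^TD_jz_1=0$. By (16) and the Cauchy–Schwarz inequality on this kernel,

$$0=z_1^TD_jz_j=z_1^TM^*z_j.$$

This contradicts $\nu_j>0$. $\square$

We now return to program (1).

**Theorem 7.** *Suppose that Assumptions 1 and 2 hold. Put $r=\dim\mathcal V$. If $I(\bar x)$ is a singleton, one may instead put $r=\max\{\dim\mathcal V-1,0\}$.*

*(i) If the matrices $M(\lambda)$, $\lambda\in\Lambda$, are $\frac r{r+1}$-pinched, there is a quadratic change of variables $\Phi$ such that $f\circ\Phi$ and all $g_j\circ\Phi$, $j\in J(\bar x)$, are strongly convex near $0$.*

*(ii) If the $\mathcal U$-Hessians are $\frac r{r+1}$-pinched, the same holds after a sufficiently large multiple of $\|y_{\mathcal V}\|^2$ is added to each of these functions.*

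*(iii) Let $\sigma\,\mathrm{Id}\preceq M(\lambda)\preceq L\,\mathrm{Id}$ on $\Lambda$, with $\sigma$ and $L$ of any sign, and let*

$$\eta>-\sigma,\qquad\eta\ge r(L-\sigma)-\sigma.\tag{18}$$

*Then there are a quadratic change of variables $\Phi$ and a ball about $0$ on which $F(\Phi(\cdot),\rho)+\frac\eta2\|\cdot-x\|^2$ is strongly convex, for every $\rho>0$ and every center $x$.*

*Proof.* We claim that, for any matrices $\tilde H_k\in S^m$, $k\in K$, whose combinations over $\Lambda$ are $\frac r{r+1}$-pinched, there is a linear $B$ with all $\tilde H_k+B(a_k)\succ0$. For $r=\dim\mathcal V$, this follows from (5) and Theorem 6, with $y_0$ a small positive multiple of $p$.

Now let $I(\bar x)=\{0\}$. If $a_0=0$, then $\tilde H_0\succ0$, and $B(a)=-t\langle a,p\rangle\mathrm{Id}$ works for large $t$. If $a_0\ne0$, the multiplier equation gives $\langle a_0,p\rangle>0$, and we scale $p$ so that $\langle a_0,p\rangle=1$. For $j\in J(\bar x)$ put

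$$d_j'=-\langle a_j,p\rangle>0,\qquad a_j'=a_j+d_j'a_0,\qquad H_j'=\tilde H_j+d_j'\tilde H_0.$$

The $a_j'$ lie in $\mathcal V\cap p^\perp$, which has dimension $\dim\mathcal V-1$. A multiplier $\beta$ of these triples gives $(1,\beta)\in\Lambda$ with the same matrix combination. Theorem 6, with $y_0=0$, provides $B'$ such that all $H_j'+B'(a_j')\succ0$. Let $B=B'$ on $p^\perp$ and $B(a_0)=\varepsilon\,\mathrm{Id}-\tilde H_0$. Then

$$\tilde H_0+B(a_0)=\varepsilon\,\mathrm{Id},\qquad\tilde H_j+B(a_j)=H_j'+B'(a_j')-\varepsilon d_j'\,\mathrm{Id}.$$

These matrices are positive definite for small $\varepsilon>0$, which proves the claim.

(i) Apply the claim to the $H_k$ and define $\Phi$ by (7). Since $f\circ\Phi$ is lower-$C^2$, (6) and Lemma 3(i) give the result.

(ii) Apply the claim to the $\bar U^TH_k\bar U$, obtaining $B_{\mathcal U}$, and set $B(a)=\bar UB_{\mathcal U}(a)\bar U^T$. (If $\mathcal U=\{0\}$, set $B=0$.) Each $H_k+B(a_k)$ is positive definite on $\mathcal U$. It becomes positive definite on $R^n$ when a large multiple of the projector onto $\mathcal V$ is added. Now use Lemma 3(i).

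(iii) Condition (18) says that $\sigma+\eta>0$ and $(r+1)(\sigma+\eta)\ge r(L+\eta)$. So the claim applies to $H_k+\eta d_k\mathrm{Id}$. On a small ball, $f\circ\Phi+\frac\eta2\|\cdot\|^2$ and the active $g_j\circ\Phi$ are then strongly convex, and the other constraints are negative. The assertion follows from (2). $\square$

*Remark 8.* (i) By (6), positive definiteness of every $M(\lambda)$ is necessary for the conclusion of Theorem 7(i). When the multiplier is unique, as under the independence assumption of [3], it is also sufficient.

(ii) The $\mathcal V$-term in Theorem 7(ii) cannot be omitted. For $f(x)=|x|-x^2$ on $R$, we have $\mathcal U=\{0\}$ and $M=-2$ at the origin.

(iii) No bound like (18) holds in the original variables. For $f=x_2+\|x\|^2$ and $g=-x_2-x_1^2/2$ on $R^2$, the only Lagrangian Hessian at $0$ is $\operatorname{diag}(1,2)$. Yet convexifying $F(\cdot,\rho)$ near $0$ requires $\eta\ge\rho-2$.

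Symmetry of the subdifferential allows much weaker pinching when $r$ is large.

**Theorem 9.** *Suppose that Assumption 1 holds, there are no constraints, $\bar\partial f(\bar x)=-\bar\partial f(\bar x)$, and $r=\dim\mathcal V\ge1$. If the matrices $M(\lambda)$ are $\delta$-pinched with*

$$\delta>1-\frac2{\sqrt r+3},\tag{19}$$

*then $f\circ\Phi$ is strongly convex near $0$ for some quadratic change of variables $\Phi$.*

*Proof.* By symmetry, $0$ is in the relative interior of $\operatorname{conv}\{a_k\}$. So Lemma 5 applies, with $c=0$ and $b_k=a_k$. Write $-a_j$ as a convex combination of the $a_k$, and let $H_j^-$ be the same combination of the $H_k$. Put $H_j^+=H_j$ and

$$B(a)=-\frac12\sum_j\omega_j[a,a_j]\,(H_j^+-H_j^-).$$

Fix $k$, and let $t_j=\omega_j[a_k,a_j]$ and $\tau=\sum_j|t_j|$. By (8), $\sum_jt_ja_j=a_k$ and

$$\tau^2\le\Big(\sum_j\omega_j\Big)\Big(\sum_j\omega_j[a_k,a_j]^2\Big)=r\,[a_k,a_k]\le r.$$

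Let $A^\pm=\sum_{t_j\ne0}|t_j|H_j^{\pm\operatorname{sign}t_j}$. Each is a nonnegative combination of the Hessians with total weight $\tau$, and the same combination of the gradients is $\pm a_k$. Therefore

$$2\big(H_k+B(a_k)\big)=(2H_k+A^-+H_k^-)-(A^++H_k^-)=(\tau+3)M(\lambda)-(\tau+1)M(\lambda')$$

for some $\lambda,\lambda'\in\Lambda$. By (19), $\delta>(\tau+1)/(\tau+3)$, so this matrix is positive definite. Apply (7) and Lemma 3(i). $\square$

## 4. Sharpness and an Illustrative Example

Throughout this section $\bar x=0$, and every program satisfies Assumptions 1 and 2. The first theorem shows that none of the constants in Theorem 7 can be improved.

**Theorem 10.** *Let $r\ge1$ and $0<\delta<r/(r+1)$.*

*(i) There is an unconstrained problem, with $f$ a finite maximum of quadratics, $\dim\mathcal V=r$, and $\delta$-pinched Lagrangian Hessians, such that $f\circ\Phi$ is not quasiconvex near $0$ for any change of variables $\Phi$. For normalized $\Phi$, this remains true after any multiple of $\|y_{\mathcal V}\|^2$ is added.*

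*(ii) If $\sigma<L$ and $\eta<r(L-\sigma)-\sigma$, there is a finite maximum $f$ of quadratics, with $\dim\mathcal V=r$ and $\sigma\,\mathrm{Id}\preceq M(\lambda)\preceq L\,\mathrm{Id}$ on $\Lambda$, such that $f\circ\Phi+\frac\eta2\|\cdot\|^2$ is not convex near $0$ for any normalized $\Phi$.*

*(iii) There is a program with a quadratic objective, quadratic constraints all active at $0$, $\dim\mathcal V=r+1$, and $\delta$-pinched Lagrangian Hessians, whose objective and constraints cannot all be made convex near $0$ by a change of variables. This holds even for maps $\Phi$ with $\Phi(0)=0$ that are only assumed to have an invertible derivative at $0$.*

*Proof.* For $s=0,\dots,r$, rotate the standard basis of $R^2$ by the angle $s\pi/(2r+2)$, and take the $\ell$-th tensor power of the resulting basis. This gives $r+1$ orthonormal bases $\{\xi_{si}\}_{i=1}^N$ of $R^N$, $N=2^\ell$, with

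$$|\langle\xi_{si},\xi_{s'i'}\rangle|\le\varepsilon:=\cos^\ell\frac{\pi}{2r+2}\qquad(s\ne s').\tag{20}$$

Let $b_0,\dots,b_r$ be the vertices of a regular simplex centered at $0$ in $R^r$. Given $\sigma<L$, put $\gamma=(r+1)(L-\sigma)/(1+r\varepsilon)$. For $x=(u,v)\in R^N\times R^r$, define

$$f_{si}(x)=\langle b_s,v\rangle+\frac L2\|x\|^2-\frac\gamma2\langle\xi_{si},u\rangle^2,\qquad f=\max_{s,i}f_{si}.\tag{21}$$

At small positive multiples of $\big(\sum_{i'\ne i}\xi_{si'},\,b_s\big)$, the function $f_{si}$ is the strict maximum. So every piece is essentially active, $\mathcal V$ is the $v$-space, and $\mathcal U$ is the $u$-space. We regard $\xi_{si}$ and $b_s$ as vectors of the whole space.

The multipliers are the $\lambda\ge0$ with $\sum_i\lambda_{si}=1/(r+1)$ for each $s$. A vertex of $\Lambda$ selects one index $i(s)$ for each $s$, and there

$$M(\lambda)=L\,\mathrm{Id}-\frac\gamma{r+1}\sum_s\xi_{s,i(s)}\xi_{s,i(s)}^T.$$

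By (20), the Gram matrix of these $r+1$ vectors has norm at most $1+r\varepsilon$. Hence $\sigma\,\mathrm{Id}\preceq M(\lambda)\preceq L\,\mathrm{Id}$ at the vertices, and so on all of $\Lambda$.

For any linear $B$,

$$\sum_{s,i}\xi_{si}^TB(b_s)\xi_{si}=\operatorname{tr}\Big(\bar U^TB\Big(\sum_sb_s\Big)\bar U\Big)=0.$$

By (6), every normalized $\Phi$ therefore has a pair $(s,i)$ with

$$\xi_{si}^T\,\nabla^2(f_{si}\circ\Phi)(0)\,\xi_{si}\le L-\gamma.\tag{22}$$

The unit vector $\xi_{si}$ lies in $\mathcal U$ and is orthogonal to the nonzero gradient $b_s$. Moreover, $L-\gamma\to\sigma-r(L-\sigma)$ as $\ell\to\infty$.

(i) Take $\sigma=\delta$, $L=1$, and $\ell$ so large that $\gamma>1$. Linear changes of variables preserve quasiconvexity, so we may assume that $\Phi$ is normalized. By (22) and Lemma 3(ii), $f\circ\Phi$ is not quasiconvex near $0$. Adding a multiple of $\|y_{\mathcal V}\|^2$ does not affect (22).

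(ii) Take $\ell$ so large that $L-\gamma+\eta<0$, and use (22) and Lemma 3(ii) again.

(iii) Keep the data of (i), let $x=(u,v,t)$ with $t\in R$, and consider

$$\min\ f_0(x):=t+\tfrac12\|x\|^2\quad\text{s.t.}\quad g_{si}(x):=\langle b_s,v\rangle-t-\tfrac\gamma2\langle\xi_{si},u\rangle^2\le0.\tag{23}$$

Assumption 2 holds with $p=(0,0,1)$, and $\dim\mathcal V=r+1$. The constraint multipliers are those found above, and the same estimate gives $\delta\,\mathrm{Id}\preceq M(\lambda)\preceq\mathrm{Id}$.

Suppose that $\Phi$ makes all the functions in (23) convex near $0$. After a linear change we may assume $D\Phi(0)=\mathrm{Id}$. Each $\psi_{si}=(f_0+g_{si})\circ\Phi$ is convex, and

$$(f_0+g_{si})(x)=\langle b_s,v\rangle+\tfrac12x^TA_{si}x,\qquad A_{si}=\mathrm{Id}-\gamma\,\xi_{si}\xi_{si}^T.$$

Take a smooth, compactly supported $\chi\ge0$ with integral one. For small $\tau>0$, convexity gives

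$$0\le\int\sum_{s,i}\tau^{-2}\psi_{si}(\tau y)\ \xi_{si}^T\nabla^2\chi(y)\xi_{si}\,dy.\tag{24}$$

The sum $\sum_i\xi_{si}^T\nabla^2\chi\,\xi_{si}$ does not depend on $s$, and $\sum_sb_s=0$. So the terms containing $b_s$ cancel pointwise in (24). As $\tau\to0$, $\Phi(\tau y)/\tau\to y$ uniformly on the support of $\chi$. Passing to the limit and integrating by parts, we get

$$0\le\sum_{s,i}\xi_{si}^TA_{si}\xi_{si}=N(r+1)(1-\gamma),$$

which contradicts $\gamma>1$. $\square$

The dimension of $\mathcal U$ in these examples grows as $\delta$ approaches $r/(r+1)$. We do not determine the best constant when $\dim\mathcal U$ is also fixed.

The order $r^{-1/2}$ in Theorem 9 is optimal as well. Kashin's theorem [18] gives an absolute constant $c_0$ such that, for every $r$, some $r$-dimensional subspace $Y\subset R^{2r}$ satisfies

$$\|y\|_2\le c_0\,r^{-1/2}\|y\|_1\qquad(y\in Y).\tag{25}$$

**Theorem 11.** *For every $r>16c_0^2$ there is a finite maximum $f$ of quadratics, with $\bar\partial f(0)=-\bar\partial f(0)$, $\dim\mathcal V=r$, and $(1-4c_0/\sqrt r)$-pinched Lagrangian Hessians, such that $f\circ\Phi$ is not quasiconvex near $0$ for any change of variables $\Phi$.*

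*Proof.* Choose $b_1,\dots,b_{2r}\in R^r$ with $Y=\{y:\sum_ky_kb_k=0\}$. They span $R^r$, and by (25) none of them is zero. For $x=(u,v)$ with $u=(u_0,\dots,u_{2r})$, put

$$f(x)=\tfrac12\|x\|^2+\max_{1\le k\le2r}\big|\langle b_k,v\rangle+2u_0u_k\big|.$$

Let $e_0,\dots,e_{2r}$ be the standard basis of the $u$-space. The points $v=0$, $u=t(e_0\pm e_k)$ show that all $4r$ pieces are essentially active. Their gradients are $\pm b_k$ and their Hessians are $\mathrm{Id}\pm2E_k$, where $E_k=e_0e_k^T+e_ke_0^T$.

Each $M(\lambda)$ equals $\mathrm{Id}+2\sum_ky_kE_k$ for some $y\in Y$ with $\|y\|_1\le1$. Since $\|\sum_ky_kE_k\|=\|y\|_2$, its eigenvalues lie within $2c_0/\sqrt r$ of $1$. This gives the stated pinching.

Suppose that $f\circ\Phi$ is quasiconvex near $0$. We may assume that $\Phi$ is normalized. By Lemma 3(ii), applied to both signs, the compression $A_k$ of $2E_k+B(b_k)$ to $\mathcal U$ has norm at most one. The columns of the matrix $Z=(e_j^TA_ke_0)_{j,k=1}^{2r}$ then have norm at most one, so its Frobenius norm satisfies $\|Z\|_F^2\le2r$. But $Zy=2y$ for all $y\in Y$, so $\|Z\|_F^2\ge4r$, a contradiction. $\square$

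*Example 12.* Some pinching is needed already in three variables. For $x=(u_1,u_2,v)$, let

$$f(x)=\max\big\{v+|u_1^2-u_2^2|,\ -v+2|u_1u_2|\big\}+\tfrac34\|x\|^2.\tag{26}$$

There are four essentially active pieces, $\mathcal V$ is the $v$-axis, and $\Lambda$ is a square. The eigenvalues of every $M(\lambda)$ lie in $[\frac32-\sqrt2,\ \frac32+\sqrt2]$. So every Lagrangian is strongly convex, and $0$ is the unique global minimizer.

However, the two pieces containing $+v$ have curvature $-\frac12$ along the two coordinate axes of $\mathcal U$, one axis for each piece. The two pieces containing $-v$ have curvature $-\frac12$ along the two diagonals. As in (22), a normalized change of variables leaves the sum of these four curvatures equal to $-2$. By Lemma 3(ii), no change of variables makes $f$ quasiconvex near its minimizer.
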